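# On continuation along straight lines without convex Lyapunov functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a compact subset of $\mathbb R^n$ is globally asymptotically stable under two continuous vector fields, and that some homotopy between them preserves this property. We show that for $n\ge4$ the homotopy can be replaced by three consecutive straight-line homotopies that again preserve stability, and that two do not always suffice. For $n=3$ seven suffice, whereas in the plane there is a pair for which no finite number does. No Lyapunov function is assumed to be convex. If the set is convex, for instance a point, and $n\ne4,5$, a theorem of Kvalheim supplies the initial homotopy. The proof rests on convex integration.

## I. Introduction

The straight line is the first homotopy one tries. For stable systems it can fail, since even the Hurwitz matrices do not form a convex set. Jongeneel & Schwan found a condition under which it succeeds. If the origin is globally asymptotically stable (GAS) under $F$ and has a smooth *convex* Lyapunov function, then it stays GAS along the segment from $F$ to $-\mathrm{id}_{\mathbb R^n}$ [1, Thm. III.1]. Any two such fields are therefore joined by two segments. This answers a case of Conley's converse question on continuation [2, p. 83].

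Later work removed convexity. Jongeneel constructed homotopies of semiflows [3]. Kvalheim proved that the smooth fields with a GAS equilibrium form a path-connected and simply connected space for $n\neq4,5$, and that path-connectedness for $n=5$ would imply the smooth four-dimensional Poincaré conjecture [4]. For hyperbolic equilibria, path-connectedness holds in every dimension [4, App. A], [5]. These results give up the straight line, as their homotopies pass through isotopies. We know of no earlier bound on the number of straight segments for general stable fields.

In this work we prove such a bound. Take two continuous fields joined by some homotopy along which a given compact set remains GAS. In the worst case, the number of stability-preserving segments needed to join them is as follows.

| Dimension | Number of segments |
|---|---|
| $n=2$ | no finite number suffices |
| $n=3$ | between $3$ and $7$ |
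| $n\ge4$ | exactly $3$ |

With [4], it follows that for $n\geq6$ *every* continuous field under which the origin is GAS reaches $-\mathrm{id}_{\mathbb R^n}$, or any other such field, in three segments.

Section II contains the lower bounds and a topological lemma. Section III develops the tools for straightening a homotopy, and Section IV proves the main result, Theorem IV.1. Open problems are in Section V.

Our method is a form of Gromov's convex integration [6], [7]. We also use a factorization theorem of Vaserstein [8]. That paper and the work of Calder & Siegel [9] are precedents, outside of dynamics, for shortening homotopies uniformly. The use of polynomial approximation in a parameter, in Lemma III.4, is familiar from ensemble control [10].

***Notation:*** We write $I=[0,1]$, $I_n$ for the identity matrix, and $[F,G]$ for the path $s\mapsto(1-s)F+sG$. Throughout, $A\subset\mathbb R^n$ is non-empty and compact, and $M=\mathbb R^n\setminus A$. Gradients are taken in $x$. A perturbation is *small* if it is bounded by a suitable positive continuous function on $M$. Smooth approximation and transversality are used as in [11].

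### A. Stability

The set $A$ is ***GAS*** under $F\in C^0(\mathbb R^n;\mathbb R^n)$ when

- (s-i) for each neighbourhood $U$ of $A$, all solutions of $\dot x=F(x)$ starting sufficiently near $A$ stay in $U$;
- (s-ii) all maximal forward solutions exist for all $t\ge0$ and tend to $A$.

We impose neither uniqueness of solutions nor backward completeness. By the converse Lyapunov theorem ([12], and [13] in this generality), GAS implies that there is a proper $C^\infty$ function $V\geq0$ with $V^{-1}(0)=A$ and $\langle\nabla V,F\rangle<0$ on $M$.

A ***GAS homotopy*** is a continuous map $(x,s)\mapsto F_s(x)$ on $\mathbb R^n\times I$ such that $A$ is GAS under every $F_s$. Let $d(F_0,F_1)\in\mathbb N\cup\{\infty\}$ be the least number of straight-line GAS homotopies that, concatenated, lead from $F_0$ to $F_1$.

### B. On certified families

It is convenient to work on $M$. Let $S$ be a compact interval or a square. A continuous family $X:M\times S\to\mathbb R^n$ is ***certified*** by $W:M\times S\to\mathbb R$ when $W$ and $\nabla W$ are continuous and, for every $s\in S$,

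- (W-i) $W_s(x)\to-\infty$ as $x\to A$, and $W_s(x)\to+\infty$ as $\|x\|\to\infty$;
- (W-ii) $\langle\nabla W_s,X_s\rangle<0$ on $M$.

For $S=I$ we speak of a *certified path*, and we use the same word for a single field. Property (W-ii) survives small perturbations of $X$, multiplication by positive functions, and convex combinations. The next lemma is proved in the Appendix.

**Lemma I.1 (Certificates).**

*(a) A GAS homotopy restricts on $M$ to a path certified by a $C^\infty$ function.*

*(b) If $F\in C^0(\mathbb R^n;\mathbb R^n)$ and $F|_M$ is certified, then $A$ is GAS under $F$.*

*(c) Let $F_0,F_1\in C^0(\mathbb R^n;\mathbb R^n)$, and let $[G_0,G_1],\dots,[G_{k-1},G_k]$ be certified paths on $M$. Suppose that $F_0|_M$ and $G_0$ share a certificate, as do $G_k$ and $F_1|_M$. Then $d(F_0,F_1)\le k+2$, with intermediate vertices that are $C^\infty$ on $\mathbb R^n$.*

## II. Topological perspective on straight lines

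Along a GAS homotopy no zero may appear in $M$. This alone gives our lower bounds.

Let $A=\{0\}$. On $\{x_n>0\}$ use the coordinates $y=(x_1,\dots,x_{n-1})/x_n$ and $z=-\log x_n$. They turn $-\mathrm{id}_{\mathbb R^n}$ into the constant field $e=\partial_z$ on $\mathbb R^{n-1}\times\mathbb R$, and they map segments of vector fields to segments. A planar *twist by $\vartheta$* about a point rotates the circle of radius $t$ around it through the angle $\vartheta\beta(t)$. Here $\beta$ is smooth, equals $1$ near $0$, and vanishes for $t\geq1/2$.

**Proposition II.1 (Two segments do not suffice).** *For each $n\ge2$ there is a $C^\infty$ field $F$, GAS homotopic to $-\mathrm{id}_{\mathbb R^n}$, with $d(F,-\mathrm{id}_{\mathbb R^n})\ge3$.*

*Proof.* Let $\varphi_1$ be the time-one map of a compactly supported field that rotates the ball of radius $3$ in $(y,z)$-space by $\pi$ in the $(y_1,z)$-plane. On that ball, $(\varphi_1)_*e=-e$. Let $\varphi_2$ act on each half-plane $\{(\rho\omega,z):\rho>0\}$, $\omega\in\mathbb S^{n-2}$, as the twist by $\pi$ about $(\rho,z)=(1,0)$. Both maps extend by the identity to $\mathbb R^n$ and are isotopic to the identity with compact support away from $0$. Hence $F=(\varphi_2\varphi_1)_*(-\mathrm{id}_{\mathbb R^n})$ is GAS homotopic to $-\mathrm{id}_{\mathbb R^n}$.

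On the disc $D=\{\|y\|\le1,\ z=0\}$, the vector $F(\rho\omega,0)$ has direction $(\omega\sin\alpha(\rho),\cos\alpha(\rho))$ with $\alpha$ continuous. Following $\alpha$ as the twist grows from $0$ to $\pi$ gives $\alpha(0)=\pi$ and, for the appropriate sense of rotation, $\alpha(1)=0$. Moreover $F=e$ on $\partial D$. Deforming $\alpha$ to $\pi(1-\rho)$ shows that $F:D/\partial D\to\mathbb R^n\setminus\{0\}$ has degree $\pm1$.

Suppose that $[F,G]$ and $[e,G]$ have no zeros on $D$. The maps $(1-s)F+sG$ and $(1-s)e+sG$ agree on $\partial D$, so they define a map from the double of $D$ to $\mathbb R^n\setminus\{0\}$. Its degree is $\pm1$ at $s=0$ and $0$ at $s=1$, a contradiction. ∎

**Proposition II.2 (The plane).** *There is a $C^\infty$ field $F$ on $\mathbb R^2$, GAS homotopic to $-\mathrm{id}_{\mathbb R^2}$, with $d(F,-\mathrm{id}_{\mathbb R^2})=\infty$.*

*Proof.* Let $\varphi_s$ perform the twist by $2\pi ks$ about $(y,z)=(0,-3k)$, for all $k\geq1$. The supports are disjoint and escape to infinity in $\mathbb R^2$. So $(\varphi_s)_*(-\mathrm{id}_{\mathbb R^2})$ is a GAS homotopy, and we let $F$ be its endpoint.

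A continuous argument of $F$ on the $(y,z)$-plane changes by $2\pi k$ between the boundary and the centre of the $k$th twist, so it is unbounded. If $[G,G']$ has no zeros in this plane, then $G$ and $G'$ have continuous arguments that differ by less than $\pi$ everywhere. Hence finitely many segments starting at $e$ only reach fields with bounded argument. ∎

The example in Proposition II.1 uses that two directions coincide on a sphere $\mathbb S^{n-2}$. In higher dimensions the obstruction disappears when the coincidence set is a curve. We return to general $A$.

**Lemma II.3 (Midpoints).** *Let $3\le n\le2k-2$ and let $\omega:M\times I\to\mathbb S^k$ be smooth, with ends $a=\omega_0$ and $b=\omega_1$. Suppose that $\{a=b\}$ is a submanifold of dimension at most one. Then there is a smooth $m:M\to\mathbb S^k$, nowhere equal to $-a$ or $-b$, such that $\omega$ is homotopic with fixed ends to the path $j(m)$ that follows the shortest arcs $a\to m\to b$.*

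*Proof.* View $\omega$ as a section of the fibration over $M$ whose fibre $\Omega_x$ is the space of paths from $a(x)$ to $b(x)$. As $k\ge3$, this fibre is simply connected. Let $N$ be a closed tubular neighbourhood of $\{a=b\}$ on which $a\neq-b$. It has the homotopy type of a complex of dimension at most one, so all sections over $N$ are homotopic. After a homotopy, $\omega=j(a)$ over $N$, and there we set $m=a$.

Over $M'=M\setminus\operatorname{int}N$, the sets $\mathbb S^k\setminus\{-a,-b\}$ form a fibre bundle, and $j$ maps its fibres to the $\Omega_x$. For $b=-a$, the restriction of $j$ to the equator is the suspension map $\mathbb S^{k-1}\to\Omega\mathbb S^k$. This map is $(2k-3)$-connected by Freudenthal's theorem [14, Cor. 4.24]. The pairs $a\ne b$ form a connected space, so $j$ is $(2k-3)$-connected on every fibre.

The obstructions to deforming $\omega$, relative to $\partial M'$, into a section $j(m)$ therefore lie in groups $H^i(M',\partial M';\mathcal L)$, with local coefficients and $i\ge2k-2\ge n$. Only $i=n$ could contribute. By duality that group is the locally finite homology of $M'$ in degree zero, which vanishes if $M'$ has no compact component.

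To check this, note that each component of $M$ is non-compact, and that removing the tube does not disconnect it. The closed tube in that component is either compact or has non-compact boundary, so what remains is non-compact. Thus $m$ exists, and we smooth it. ∎

**Remark II.4 (Formal homotopies).** A *formal homotopy* between paths $X,P:M\times I\to\mathbb R^n\setminus\{0\}$ is a nowhere-zero homotopy $H(x,s,r)$, from $X$ at $r=0$ to $P$ at $r=1$, that is independent of $r$ for $s\in\partial I$. If $H$ is smooth, set $v=H/\|H\|$ and solve
$$\partial_rR=\big((\partial_rv)v^{\mathsf T}-v(\partial_rv)^{\mathsf T}\big)R,\qquad R|_{r=0}=I_n .$$
Then $R\in\mathrm{SO}(n)$, and $R|_{r=1}$ maps $X$ to a positive multiple of $P$. At points $(x,s)$ where $H$ does not depend on $r$, we have $R=I_n$ for all $r$.

## III. On convex integration

We first force a certified path into a field of half-spaces and then straighten it. Both steps add rapid oscillations to the vector fields and correct the certificate accordingly.

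### A. Corrugations

The first lemma is the basic step of convex integration, arranged so that the hyperplanes $\nu^\perp$ need not be integrable. For non-integrable hyperplane fields in holonomic approximation, compare [15].

**Lemma III.1 (Corrugation).** *Let $W$ satisfy (W-i), with $W$ and $\nabla W$ continuous. Let $\nu:M\to\mathbb R^n$, $\hat X:M\times S\times I\to\mathbb R^n$ and $c:M\times S\times I\to\mathbb R$ be continuous, with*
$$\int_0^1c(x,s,u)\,\mathrm du=0,\qquad\langle\nabla W+c\,\nu,\hat X\rangle<0\quad\text{everywhere}.$$
*Then there is a continuous $u:M\to I$, independent of $s$, such that $\hat X(x,s,u(x))$ is certified.*

*Proof.* Choose a continuous $\varepsilon(x)>0$ with $\varepsilon\|\hat X\|<-\langle\nabla W+c\nu,\hat X\rangle$ for all $s,u$. It suffices to find $u$ and a bounded smooth $f(x,s)$ such that
$$\|\nabla f(x,s)-c(x,s,u(x))\nu(x)\|\le\varepsilon(x),\tag{1}$$
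since $W+f$ is then a certificate.

Let $J=n+1$. For weights $w_1,\dots,w_J\geq0$ with sum $1$ and $\theta\in(\mathbb R/\mathbb Z)^J$, set
$$\sigma(w,\theta)=\textstyle\sum_jw_j\cos2\pi\theta_j,\qquad U(w,\theta)=\operatorname{vol}\{\theta':\sigma(w,\theta')\le\sigma(w,\theta)\}.$$
The function $\sigma(w,\cdot)$ is analytic and non-constant, so its level sets are null. Hence $U$ is continuous and $U(w,\cdot)$ is uniformly distributed on $I$. Also, $U$ does not depend on $\theta_j$ when $w_j=0$.

Let $C_j$ be the average of $c(x,s,U(w,\theta))$ over $\theta_{j+1},\dots,\theta_J$, and put $c_j=C_j-C_{j-1}$. As $C_0=0$,
$$c(x,s,U(w,\theta))=\textstyle\sum_{j=1}^Jc_j(x,s,w,\theta_1,\dots,\theta_j).\tag{2}$$
Each $c_j$ has mean zero in $\theta_j$ and vanishes when $w_j=0$. It is bounded by $K(x)=2\max_{s,u}|c(x,s,u)|$, independently of $w$.

Take a locally finite cover of $M$ by relatively compact open sets $O_\alpha$, divided into $J$ classes of pairwise disjoint sets. Choose it so fine that $K\|\nu-\nu_\alpha\|\le\varepsilon/(2J)$ on $O_\alpha$ for a constant vector $\nu_\alpha$. The open vertex stars in the barycentric subdivision of a fine triangulation will do. Take a subordinate partition of unity with compact supports, and let $w_j(x)$ be the sum of its members in class $j$.

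We define phases $\theta_j(x)$ by induction on $j$. They will be continuous on the sets of class $j$ and zero elsewhere. Their jumps occur off the support of $w_j$, so they do not affect the continuity of $U$ or of the $c_i$.

Given $\theta_1,\dots,\theta_{j-1}$ and a set $O_\alpha$ of class $j$, consider the function
$$(x,s,\vartheta)\mapsto c_j\big(x,s,w(x),\theta_1(x),\dots,\theta_{j-1}(x),\vartheta\big),\qquad x\in O_\alpha.$$
It is continuous, compactly supported in $O_\alpha$, and of mean zero in $\vartheta$. Approximate it uniformly by a smooth $g_\alpha$ with the same properties. On $O_\alpha$ set
$$\theta_j(x)=\kappa_\alpha\langle\nu_\alpha,x\rangle,\qquad f_\alpha(x,s)=\frac1{\kappa_\alpha}\int_0^{\kappa_\alpha\langle\nu_\alpha,x\rangle}g_\alpha(x,s,\vartheta)\,\mathrm d\vartheta .$$
Since the mean is zero, $f_\alpha=O(1/\kappa_\alpha)$ and $\nabla f_\alpha=g_\alpha(x,s,\theta_j(x))\nu_\alpha+O(1/\kappa_\alpha)$. For a close approximation and large $\kappa_\alpha$, we get $|f_\alpha|\le1$ and $\|\nabla f_\alpha-c_j\nu\|\le\varepsilon/J$ on $O_\alpha$. By (2), $f=\sum_\alpha f_\alpha$ and $u(x)=U(w(x),\theta(x))$ satisfy (1). ∎

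### B. On half-spaces

The next lemma is where the plane is excluded.

**Lemma III.2 (Removing a shear).** *Let $n\ge3$ and let $X$ be a certified path. Let $\nu,\mu:M\to\mathbb R^n\setminus\{0\}$, $y:M\times I\to\mathbb R^n$ and $R:M\times I\to\mathrm{GL}_n(\mathbb R)$ be continuous, with $y\perp\nu$. Put $X^+=X+\langle\nu,X\rangle y$ and suppose that $\langle\mu,RX^+\rangle>0$. Then there are a path $X'$ and a continuous field $\mu'$ on $M$ such that*

*(a) $\langle\mu',RX'\rangle>0$, and $X'=X$ wherever $y=0$;*

*(b) the family $(1-r)X_s+rX'_s$, $(s,r)\in I^2$, is certified.*

*If $\xi_0,\xi_1$ are continuous fields on $M$ that are linearly independent on the support of $y$, we can also arrange that*

*(c) $X'=X^+$ at every $x$ where $\mu',\xi_0,\xi_1$ are linearly dependent.*

*Proof.* Let $\gamma$ be a continuous map from $I$ onto the closed unit ball of $\mathbb R^n$. Set $\mu_u=\mu+\delta\gamma(u)$, with $\delta(x)>0$ continuous and so small that $\langle\mu_u,RX^+\rangle>0$ for all $s,u$. Let $g_u$ be the Gram determinant of $\mu_u,\xi_0,\xi_1$ if (c) is wanted, and $g_u=1$ otherwise. Let $p_u$ be the orthogonal projection of $R^{\mathsf T}\mu_u$ onto $\nu^\perp$. Define positive semidefinite operators on $\nu^\perp$ by
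$$\Pi_uv=g_u\big(\|p_u\|^2v-\langle p_u,v\rangle p_u\big),\qquad\bar\Pi=\int_0^1\Pi_u\,\mathrm du .$$

Fix a point in the support of $y$ and a non-zero $v\in\nu^\perp$. If $\langle\Pi_uv,v\rangle=0$, then $\mu_u$ lies in $R^{-\mathsf T}\operatorname{span}(\nu,v)$ or, in case (c), in $\operatorname{span}(\xi_0,\xi_1)$. As $n\ge3$, two planes do not cover a ball. So $\bar\Pi$ is positive definite on a neighbourhood of the support of $y$.

Thus $z_u=\Pi_u\bar\Pi^{-1}y$, extended by zero, is continuous, and
$$z_u\perp\nu,\qquad\int_0^1z_u\,\mathrm du=y,\qquad\langle\mu_u,Rz_u\rangle=\langle p_u,z_u\rangle=0 .$$
Let $W$ certify $X$, and put
$$\hat X=X+r\langle\nu,X\rangle(y-z_u),\qquad c=-r\langle\nabla W,y-z_u\rangle .$$
Then $c$ has mean zero and $\langle\nabla W+c\nu,\hat X\rangle=\langle\nabla W,X\rangle<0$. Lemma III.1, with $S=I^2$, provides $u(x)$. Set
$$X'=X^+-\langle\nu,X\rangle z_{u(x)},\qquad\mu'=\mu_{u(x)}.$$
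Property (b) holds by construction. Property (a) holds because $\langle\mu',RX'\rangle=\langle\mu',RX^+\rangle$ and $z_u=0$ where $y=0$. Property (c) holds because $z_u=0$ where $g_u=0$. ∎

We use Vaserstein's theorem [8] in the following form. *For $n\ge3$, a null-homotopic continuous map from a finite-dimensional normal space to $\mathrm{SL}_n(\mathbb R)$ is a finite product of matrices $I_n+t\,e_ie_j^{\mathsf T}$, with $i\ne j$ and $t$ a continuous function.* It is stated there as a reduction to diagonal form. Diagonal matrices of determinant one are such products by Whitehead's lemma.

**Proposition III.3 (A common half-space).** *Let $n\geq3$, let $T\subset M$ be a properly embedded, possibly empty, submanifold, and let $B=(T\times I)\cup(M\times\partial I)$. Let $R:M\times I\to\mathrm{SL}_n(\mathbb R)$ be homotopic to $I_n$ through maps equal to $I_n$ on $B$. Suppose that $X$ is a certified path with $\langle\mu,RX\rangle>0$ for a continuous field $\mu$ on $M$. Then there are a certified path $X'$, equal to $X$ on $B$, and a continuous field $\mu'$ on $M$ with $\langle\mu',X'\rangle>0$.*

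*Proof.* The map $R$ descends to a null-homotopic map on the finite-dimensional CW complex $(M\times I)/B$. Hence $R=L_\ell(t_\ell)\cdots L_1(t_1)$, where $L_k(t)=I_n+t\,e_{i_k}e_{j_k}^{\mathsf T}$ and $t_k$ has a constant value $t_k^*$ on $B$. Put $Q_k=L_k(t_k^*)\cdots L_1(t_1^*)$. As $Q_\ell=I_n$, telescoping gives
$$R=E_\ell\cdots E_1,\qquad E_k=Q_k^{-1}L_k(t_k-t_k^*)Q_k=I_n+y_k\nu_k^{\mathsf T}.$$
Here $\nu_k\neq0$ is constant, $y_k\perp\nu_k$, and $y_k=0$ on $B$. For $k=1,\dots,\ell$ in turn, apply Lemma III.2 with $\nu_k$, $y_k$ and the matrix $E_\ell\cdots E_{k+1}$. Each application removes one factor and leaves the path unchanged on $B$. ∎

### C. Straightening

When the speed of one endpoint of a segment oscillates, different places switch direction at different values of $s$. This allows the averaged dynamics to follow a curved path.

**Lemma III.4 (Straightening).** *Let $X$ be a certified path with $\langle\mu,X\rangle>0$ for a continuous field $\mu$ on $M$.*

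*(a) Let $\xi_0,\xi_1$ be continuous fields with $\langle\xi_i,X_i\rangle<0$. Let $\Sigma$ be the set where $\mu,\xi_0,\xi_1$ are linearly dependent, and suppose that $X=[X_0,X_1]$ over $\Sigma$. Then there is a certified path $[G_0,G_1]$ with $\langle\xi_i,G_i\rangle<0$ for $i=0,1$.*

*(b) With no further assumption, there are certified paths $[G_0,G_1]$ and $[G_1,X_1]$ with $G_0$ a pointwise positive multiple of $X_0$.*

*Proof.* Let $W$ certify $X$. For (a), put $L_i=\mu^\perp\cap\xi_i^\perp$. For (b), put $L_0=\{0\}$, $L_1=\mu^\perp$ and $\Sigma=\emptyset$. In both cases, off the closed set $\Sigma$ the $L_i$ are continuous vector bundles with $L_0+L_1=\mu^\perp$.

Choose a continuous $\delta(x)>0$ so small that, for all $s,u\in I$,
$$\langle\nabla W_s,(1-s)(1+\delta u)X_0+sX_1\rangle<0\quad\text{on }\Sigma.\tag{3}$$
For continuous $Y_i(x,u)\in L_i(x)$, set
$$\hat G_0=(1+\delta u)X_0+Y_0,\qquad\hat G_1=X_1+Y_1,\qquad\hat X=(1-s)\hat G_0+s\hat G_1 .$$
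With $\beta_i=\langle\mu,X_i\rangle$, the function
$$q=\langle\mu,\hat X\rangle=(1-s)(1+\delta u)\beta_0+s\beta_1$$
is positive and does not depend on the $Y_i$. We claim that the $Y_i$ can be chosen such that
$$\bar h(x,s):=\int_0^1\frac{\langle\nabla W_s,\hat X\rangle}{q}\,\mathrm du<0\quad\text{on }M\times I.\tag{4}$$

The function $\bar h$ is affine in $(Y_0,Y_1)$, so local solutions can be glued by a partition of unity on $M$. Near $\Sigma$, the choice $Y_i=0$ works by (3). A solution at one point $x\notin\Sigma$ extends to nearby points by orthogonal projection onto the $L_i$. It remains to solve (4) at a fixed $x\notin\Sigma$.

Let $\mathcal D$ be the closure in $C^0(I;\mathbb R)$ of the space of functions
$$s\mapsto\int_0^1\frac{\eta(u)}{q(s,u)}\,\mathrm du,\qquad\eta\in C^0(I;\mathbb R).$$
Concentrating $\eta$ shows that $\mathcal D$ contains $1/q(\cdot,u)$ for each $u$. It then contains all $u$-derivatives of this function at $u=0$, which are non-zero multiples of
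$$\frac1{q(s,0)}\left(\frac{1-s}{q(s,0)}\right)^k,\qquad k\ge0 .$$
The function in parentheses is strictly decreasing in $s$. By Weierstrass' theorem, $\mathcal D=C^0(I;\mathbb R)$.

The difference
$$\Delta(s)=\frac{X_s}{\langle\mu,X_s\rangle}-\int_0^1\frac{(1-s)(1+\delta u)X_0+sX_1}{q}\,\mathrm du$$
lies in $\mu^\perp$ and vanishes at $s=0,1$. Split it linearly as $\Delta_0+\Delta_1$ with $\Delta_i\in L_i$, so that both parts vanish at $s=0,1$. Since $\mathcal D=C^0(I;\mathbb R)$, we can approximate $\Delta_0$ uniformly by $(1-s)\int Y_0/q\,\mathrm du$, and $\Delta_1$ by $s\int Y_1/q\,\mathrm du$. Then $\bar h$ is uniformly close to $\langle\nabla W_s,X_s\rangle/\langle\mu,X_s\rangle<0$. This proves (4).

Now set $c=\bar h-\langle\nabla W_s,\hat X\rangle/q$. It has mean zero, and
$$\langle\nabla W+c\mu,\hat X\rangle=q\,\bar h<0.$$
Lemma III.1 provides $u(x)$ such that the fields $G_i(x)=\hat G_i(x,u(x))$ span a certified segment. In case (a) we have $Y_i\perp\xi_i$, so $\langle\xi_i,G_i\rangle<0$.

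In case (b), before applying Lemma III.1, extend the family to $s\in[1,2]$ by $\hat X=X_1+(2-s)Y_1$ and $W_s=W_1$. There $q=\beta_1$, so $\bar h$ is affine in $s$. It is negative at $s=1$ and $s=2$, hence in between. Lemma III.1 with $S=[0,2]$ then certifies both segments. ∎

## IV. On continuation

**Theorem IV.1 (Straight-line continuation).** *Let $A\subset\mathbb R^n$ be non-empty and compact, and let $F_0,F_1\in C^0(\mathbb R^n;\mathbb R^n)$ be joined by a homotopy along which $A$ is GAS.*

*(a) If $n\ge4$, there are $G_0,G_1\in C^\infty(\mathbb R^n;\mathbb R^n)$ such that $A$ is GAS under every field on the three segments*
$$[F_0,G_0],\qquad[G_0,G_1],\qquad[G_1,F_1].$$

*(b) If $n=3$, then $d(F_0,F_1)\le7$, again with $C^\infty$ intermediate vertices.*

The hypothesis is necessary, since a concatenation of segments is a homotopy. By Propositions II.1 and II.2, the number three is optimal and $n=2$ must be excluded.

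*Proof of (a).* We aim for Lemma III.4(a), with $\xi_i$ the gradient of a certificate of $F_i$. The set where $\xi_0$ and $\xi_1$ are parallel is treated first.

*Step 1: the tangency curve.* Let $W$ be a smooth certificate of the given homotopy, from Lemma I.1(a). Add $sf_1(x)$ to $W$, with $f_1$ generic and $C^1$-small. By jet transversality, $\nabla W_1$ is then transverse to the line bundle spanned by $\nabla W_0$. Set $\xi_i=\nabla W_i$. The functions $W_0,W_1$ and the fields $\xi_0,\xi_1$ stay fixed from now on. The set
$$T=\{x\in M:\xi_0(x),\xi_1(x)\text{ are linearly dependent}\}$$
is a properly embedded one-dimensional submanifold. Adding a further $C^1$-small term $s(1-s)f_2(x)$, we make $W_{1/2}$ non-constant on every circle in $T$.

Let $\omega_s=-\nabla W_s/\|\nabla W_s\|$, with ends $a$ and $b$. The set $\{a=b\}$ is a union of components of $T$. As $n\geq4$, Lemma II.3 applies with $k=n-1$ and provides $m$. The fields $X_0=a+m$ and $X_1=b+m$ satisfy
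$$\langle\xi_i,X_i\rangle<0,\qquad\langle m,X_i\rangle>0.\tag{5}$$

Tangency to $T$ is a condition of codimension $n-1\geq3$, while $T\times I$ has dimension two. So we can add one small generic field to both $X_0$ and $X_1$, keeping (5), such that $P=[X_0,X_1]$ is nowhere tangent to $T$. By convexity of (W-ii), there is a smooth path $X$ from $X_0$ to $X_1$ certified by $W$. By general position we take it nowhere tangent to $T$ as well.

There is a formal homotopy $H$ from $X$ to $P$. Indeed, $X_s$ and $\omega_s$ lie in a common open half-space, so $X$ is formally homotopic to the polygonal path with vertices $X_0,a,m,b,X_1$. By (5), each of the triples $(X_0,a,m)$, $(m,b,X_1)$ and $(X_0,m,X_1)$ lies in an open half-space. Hence the vertices $a$, $b$ and $m$ can be deleted in turn.

*Step 2: making $H$ nowhere tangent to $T$.* For $n\ge5$ this is general position, as $\dim(T\times I^2)=3<n-1$.

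Let $n=4$, and let $C$ be a component of $T$ with unit tangent $\tau$. The pair $(\mathbb R^4\setminus\{0\},\mathbb R^4\setminus\mathbb R\tau)$ is homotopy equivalent to $(\mathbb S^3,\mathbb S^2)$, which is 2-connected with $\pi_3=\mathbb Z^2$. So the only obstruction over $C$ lies in $H^3(C\times I^2,C\times\partial I^2;\mathbb Z^2)$. This group is zero if $C$ is a line. If $C$ is a circle, the obstruction consists of the intersection numbers of $H$ with the two rays $\pm\mathbb R_{>0}\tau$.

These numbers can be changed at will. Since $W_{1/2}$ is non-constant on $C$, we have $\langle\nabla W_s,\tau\rangle<0$ on some small disc in $C\times(0,1)$. Over this disc, the half-space $\{v:\langle\nabla W_s,v\rangle<0\}$ contains the ray $\mathbb R_{>0}\tau$ and misses the opposite ray. The complement of the ray in the half-space is homotopy equivalent to $\mathbb S^2$.

Modify $X$ on the disc by any element of $\pi_2(\mathbb S^2)=\mathbb Z$, and extend the modification to $M\times I$ by convexity of (W-ii), with fixed ends. Precede $H$ by the linear homotopy from the new path to the old one. This changes the first intersection number by an arbitrary integer and leaves the second unchanged. The same works for $-\tau$ on another disc. We thus make both numbers zero on every circle.

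In all cases, by homotopy extension and smoothing, we may now assume that $X$ and $H$ are smooth and that $H$ is nowhere tangent to $T$.

*Step 3: making $X$ straight over $T$.* Let $\pi$ be the normal projection of a tubular neighbourhood onto $T$, and let $H^\perp\neq0$ be the normal component of $H$ along $T$. Define
$$Z_{s,r}(x)=\chi(x)\,\frac{\langle H^\perp,x-\pi(x)\rangle}{\|H^\perp\|^2}\,\partial_rH,$$
with $H^\perp$ and $\partial_rH$ evaluated at $(\pi(x),s,r)$. The cutoff $\chi$ equals $1$ near $T$, and its support is so thin that $\|Z_{s,r}(x)\|\le\operatorname{dist}(x,A)$.

Integrating in $r$ gives diffeomorphisms $\Phi_{s,r}$ of $M$ with $\Phi_{s,0}=\mathrm{id}$. They fix $T$ pointwise and are the identity for $s\in\partial I$. They distort $\operatorname{dist}(\cdot,A)$ by a bounded factor, so they preserve (W-i). Along $T$ we have $DZ_{s,r}H=\partial_rH$, so the variational equation gives $D\Phi_{s,r}X_s=H_{s,r}$ there.

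Replace $X_s$ by $(\Phi_{s,1})_*X_s$, which is certified by $W_s\circ\Phi_{s,1}^{-1}$. Replace $H_{s,r}$ by $(\Phi_{s,1}\circ\Phi_{s,r}^{-1})_*H_{s,r}$. The new $H$ is a formal homotopy from the new $X$ to $P$, and it is independent of $r$ on $B=(T\times I)\cup(M\times\partial I)$.

*Step 4: a common half-space.* Remark II.4 gives $R$, homotopic to $I_n$ relative to $B$, such that $RX$ is a positive multiple of $P$. By (5), $\langle m,RX\rangle>0$. Proposition III.3 yields a certified path $X'$ and a field $\mu$ with $\langle\mu,X'\rangle>0$ and $X'=P$ on $B$. The ends are unchanged, so $\langle\mu,P\rangle>0$ too.

Multiply $X'$ by $\langle\mu,P\rangle/\langle\mu,X'\rangle$, which equals $1$ on $B$. Now $X'-P\perp\mu$. A certificate of $X'$ also satisfies (W-ii) for $P$ over a neighbourhood of $T$. Interpolating there with a cutoff, we may assume that $X'=P$ near $T$.

*Step 5: straightening.* Apply Lemma III.2 to $X'$ with
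$$R=I_n,\qquad\nu=\mu,\qquad y=(P-X')/\langle\mu,P\rangle .$$
Here $X'+\langle\mu,X'\rangle y=P$. The support of $y$ misses $T\times I$, so part (c) is available. We obtain a certified path $X''$ from $X_0$ to $X_1$ and a field $\mu''$ with $\langle\mu'',X''\rangle>0$. Moreover, $X''=P$ wherever $\mu'',\xi_0,\xi_1$ are linearly dependent.

By (5) and Lemma III.4(a), there is a certified path $[G_0,G_1]$ with $\langle\nabla W_i,G_i\rangle<0$. As $W_i$ also certifies $F_i$, Lemma I.1(c) with $k=1$ completes the proof. ∎

*Proof of (b).* Take a smooth certificate $W$ of the given homotopy, and set $\omega_s=-\nabla W_s/\|\nabla W_s\|$ and $a=\omega_0$. Let the unit quaternions $\mathbb S^3$ act on $\mathbb R^3$ by rotations. Solving the equation of Remark II.4 in the variable $s$ and lifting to $\mathbb S^3$ gives a smooth $Q:M\times I\to\mathbb S^3$ with $Q_0=1$ and $Q_s\cdot a=\omega_s$. Perturb $Q$ slightly, keeping $Q_0$, so that $1$ is a regular value of $Q_1$. The path $X_s=Q_s\cdot a$ is still certified by $W$.

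By Lemma II.3 with $k=3$, the path $Q$ is homotopic to two arcs, each shorter than $\pi$. Bisect them to obtain vertices $1=p_0,\dots,p_4=Q_1$, and put $a_i=p_i\cdot a$. An arc shorter than $\pi/2$ in $\mathbb S^3$ corresponds to rotations through angles less than $\pi$. So the induced path from $a_i$ to $a_{i+1}$ avoids $-a_i$. Hence $X$ is formally homotopic to the polygonal path with vertices $a_0,\dots,a_4$.

For $i=2,3,4$, set
$$\nu_i=a_{i-1}+a_i,\qquad y_i=\frac{a_{i-1}-a_i}{\langle\nu_i,a_i\rangle},\qquad E_i(s)=I_n+s\,y_i\nu_i^{\mathsf T}.$$
Then $y_i\perp\nu_i$, and $E_i(s)a_i$ runs along $[a_i,a_{i-1}]$. Consider the path $E_2(s)E_3(s)E_4(s)X_s$. By advancing its four parameters one after another, it is formally homotopic to $X$ followed by the polygonal path $a_4,a_3,a_2,a_1$, and hence to $[a_0,a_1]$. Remark II.4 gives $R$, homotopic to $I_n$ relative to $M\times\partial I$, with
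$$\langle a_0+a_1,\,RE_2E_3E_4X\rangle>0 .$$

Remove $E_4$, $E_3$ and $E_2$ by three applications of Lemma III.2. This fixes $X_0$ and, by part (b) of that lemma, moves $X_1$ along three certified segments to a field $X_1'$. Proposition III.3 with $T=\emptyset$, followed by Lemma III.4(b), joins a positive multiple of $X_0$ to $X_1'$ by two certified segments. Lemma I.1(c) with $k=5$ concludes. ∎

For the attractors considered in [1], the homotopy hypothesis can usually be dropped. Here we use Kvalheim's theorem: *for $n\ne4,5$, the space of $C^\infty$ fields on $\mathbb R^n$ under which $0$ is GAS is path-connected in the compact-open $C^\infty$ topology* [4, Thm. 1, Cor. 7]. Theorem IV.1 does not depend on it.

**Corollary IV.2 (Points and compact convex sets).** *Let a non-empty compact convex set $A\subset\mathbb R^n$ be GAS under $F_0,F_1\in C^0(\mathbb R^n;\mathbb R^n)$, with $n\neq4,5$. Then $F_0$ and $F_1$ are GAS homotopic. Hence $d(F_0,F_1)\le3$ if $n\ge6$, and $d(F_0,F_1)\le7$ if $n=3$.*

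*Proof.* Fix $p\in A$. Each ray from $p$ meets $M$ in an open half-line. The flow of a complete rescaling of the radial field on $M$, started from a large sphere about $p$, therefore identifies $M$ with $\mathbb S^{n-1}\times\mathbb R$. This gives a diffeomorphism $\Psi:M\to\mathbb R^n\setminus\{0\}$ under which approaching $A$ corresponds to approaching $0$, and infinity to infinity.

Let $V_i$ be a smooth Lyapunov function for $F_i$. As in the Appendix, a positive multiple of $\Psi_*(-\nabla V_i)$ extends to a smooth field under which $0$ is GAS. Join these two fields by Kvalheim's theorem and pull the path back by $\Psi$. By Lemma I.1(a), we obtain a certified path $X$ on $M$.

Multiply $X$ by $\operatorname{dist}(x,A)/(1+\max_s\|X_s(x)\|)$ and extend by zero. By Lemma I.1(b), this is a GAS homotopy. Its ends share the Lyapunov functions $V_0,V_1$ with $F_0,F_1$, so it extends to a GAS homotopy from $F_0$ to $F_1$. Now apply Theorem IV.1. ∎

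**Remark IV.3 (Dimensions four and five).** Suppose that $0$ is GAS under a $C^1$ field $F$ with $DF(0)$ Hurwitz. The rescalings $F(sx)/s$ form a GAS homotopy from $DF(0)x$ to $F$, *cf.* [4, App. A]. The linear field has a convex quadratic Lyapunov function, so [1] joins it to $-\mathrm{id}_{\mathbb R^n}$. Hence any two such fields are joined by three segments for all $n\geq4$.

## V. Conclusion and future work

For $n\ge4$, two fields that are GAS homotopic are joined by three GAS segments, and this number is optimal. Under the convexity assumption of [1], two segments suffice, so removing convexity costs one additional segment between homotopic fields.

Several questions remain. For $n=3$ we have only located the optimal constant between three and seven. For $n=4,5$ we do not decide whether all fields under which the origin is GAS are GAS homotopic. Our intermediate fields also oscillate rapidly, and we have no estimate of their complexity.

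Finally, each outer segment in Theorem IV.1(a) has a single certificate, whereas the certificate of the middle segment varies with $s$. We therefore make no claim about switching between $G_0$ and $G_1$. It would be interesting to know whether a uniform bound persists when each segment must have a common Lyapunov function.

## VI. Appendix

We prove Lemma I.1. The arguments are standard, and the use of a converse theorem for families in (a) follows [4].

*(a)* For $\sigma\in\mathbb R$, let $\bar\sigma$ be the nearest point of $I$, and consider
$$\dot x=F_{\bar\sigma}(x),\qquad\dot\sigma=\bar\sigma-\sigma .$$
Along solutions $\bar\sigma$ is constant, so $A\times I$ satisfies (s-ii).

Given a neighbourhood $U$ of $A$ and $s_0\in I$, choose a Lyapunov function for $F_{s_0}$ and a sublevel set of it, at a positive level, inside $U$. For $s$ near $s_0$, the field $F_s$ points strictly inward on its boundary. Finitely many such parameter neighbourhoods cover $I$. Solutions starting in the intersection of the corresponding sublevel sets stay in $U$, for every $s$. This gives (s-i).

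The converse theorem now provides a smooth Lyapunov function $V(x,\sigma)$ for $A\times I$. As $\dot\sigma=0$ on $I$, the function $W_s=\log V(\cdot,s)$ is a certificate.

*(b)* Let $W$ certify $F|_M$. The function $V=\exp W$, extended by zero on $A$, is continuous and proper. It decreases strictly along solutions while they are in $M$. So no solution leaves $A$ or a sublevel set, which gives (s-i) and forward existence. On each compact set $\{c\le V\le c'\}$ with $c>0$, the rate of decrease is bounded away from zero. This gives (s-ii).

*(c)* Replace the $G_i$ by close smooth approximations on $M$, keeping all certificates. Let $(\psi_j)_{j\geq1}$ be a smooth partition of unity on $M$ with compact supports. Choose $\varepsilon_j>0$ with $\varepsilon_j\|\psi_jG_i\|_{C^j}\le2^{-j}$ for all $i$, and set $\lambda=\sum_j\varepsilon_j\psi_j$. Each $\lambda G_i$ extends by zero to a $C^\infty$ field on $\mathbb R^n$. The $k+2$ segments with vertices $F_0,\lambda G_0,\dots,\lambda G_k,F_1$ are certified on $M$, so (b) applies. ∎
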